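# Limits of ridge mixtures in stochastically ordered multiple regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Normal mixtures with monotone component means can approximate any stochastically ordered family of continuous conditional distributions. For computation, the means have been restricted to sums of monotone ridge functions. We determine the worst-case cost of this restriction, with no limit on the number of components or ridge functions.

For $k$ independent uniform predictors, we construct an explicit monotone Lipschitz function that is asymptotically independent of every such sum as $k\to\infty$. It follows that the worst-case mean absolute error for an exceedance probability is $1/2-k^{-1/2+o(1)}$, where $1/2$ is the error guaranteed by a constant. A three-component mixture with linear means attains the same exponent. The error still tends to $1/2$ if each ridge function is replaced by a monotone function of up to $k^{\alpha}$ nonnegative linear indices, for any $\alpha<1/10$.

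With two predictors having a joint density, any single exceedance probability can be approximated. Even so, a monotone normal regression with sufficiently small variance can be at integrated total variation distance arbitrarily close to 1 from all ridge mixtures.

*Keywords*: Approximation error; Density regression; Isotonic regression; Prior support; Ridge function; Stochastic order.

## 1. INTRODUCTION

Risk assessment for several exposures $\boldsymbol x\in[0,1]^k$ often concerns the probability that a continuous outcome exceeds a clinical threshold. When no exposure is protective, this probability increases in each of them, and a nonparametric analysis should assume little else. A shape-constrained prior may, however, exclude some monotone relationships, and no amount of data can remove the resulting bias. It is therefore useful to know how large that bias can be.

Bornkamp *and others* (2010) modeled the conditional distribution as a normal mixture with monotone component means. Their Lemma 2.1 shows that $N$ components approximate any stochastically ordered family of continuous distributions to within $\epsilon+1/N$, if arbitrary monotone means are allowed. Their prior uses the smaller class of positive linear combinations of monotonic ridge (plcmr) functions. We ask how much of the approximation property survives for this class. Other Bayesian approaches use point processes (Saarela *and others*, 2023), trees (Chipman *and others*, 2022) or projections (Wang and Ghosal, 2023).

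The closest results concern neural networks with positive weights. Daniels and Velikova (2010) gave a bivariate monotone function at uniform distance at least $1/8$ from such networks with one hidden layer. Mikulincer and Reichman (2022) gave obstructions in every dimension $k\geqslant2$. They also showed that three hidden layers are universal, and proved exponential lower bounds on network size for uniform approximation. Average-case lower bounds for unconstrained ridge sums, such as that of Bortolotto *and others* (2026), limit the number of terms.

These results do not determine the error of a mixture. An exceedance probability is an average of indicators of level sets, and a level set can be matched even when the function defining it cannot. Indeed, plcmr functions reproduce every monotone subset of the square up to a null set, and every monotone subset of $\{0,1\}^k$ exactly. We show that the situation for many uniform predictors is at the opposite extreme. In the worst case, mixtures of unlimited size gain only $k^{-1/2+o(1)}$ over a constant. We know of no earlier bound of this kind without a restriction on size.

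Section 2 states the main results and describes the construction. Section 3 treats two exposures, and Section 4 discusses the implications. The longer proofs are in the supplementary material that follows Section 4.

## 2. METHODOLOGY

### 2.1 *Ridge mixtures*

Let $\mathcal X=[0,1]^k$, and let $\boldsymbol X$ be uniform on $\mathcal X$. Vectors are ordered coordinatewise, and monotone means nondecreasing. A family of distribution functions $\tilde F_{\boldsymbol x}$ is stochastically ordered if $1-\tilde F_{\boldsymbol x}(y)$ is monotone in $\boldsymbol x$ for every $y$.

For an integer $m\geqslant1$, consider the functions

$$g(\boldsymbol x)=\sum_{j=1}^J\varphi_j(A_j\boldsymbol x),\tag{2.1}$$

where $J$ is arbitrary, each $A_j$ is an $m\times k$ matrix with nonnegative entries, and each $\varphi_j:\mathbb R^m\to\mathbb R$ is monotone and Borel measurable. Let $\mathcal G_m$ consist of these functions and their finite pointwise limits on $\mathcal X$. The class $\mathcal G_1$ contains all plcmr functions. The class $\mathcal G_m$ also contains all sums of monotone $m$-way interactions.

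A *ridge mixture of order $m$* is a family

$$F_{\boldsymbol x}(y)=E\,\Phi\left\{\frac{y-\mu(\boldsymbol x)}{\sigma}\right\},$$

where $\Phi$ is the standard normal distribution function and the expectation is over a jointly measurable random function $\mu\in\mathcal G_m$ and a random $\sigma>0$. For the prior of Bornkamp *and others* (2010), every prior draw, posterior draw and posterior predictive distribution is a ridge mixture of order 1. If $Z$ is an independent standard normal variable, then $\gamma=\mu+\sigma Z$ belongs to $\mathcal G_m$ and

$$1-F_{\boldsymbol x}(y)=\Pr\{\gamma(\boldsymbol x)>y\}.\tag{2.2}$$

We measure the worst-case approximation error by

$$\mathcal E_{k,m}=\sup_{\tilde F,\,y}\ \inf_F\int_{\mathcal X}|F_{\boldsymbol x}(y)-\tilde F_{\boldsymbol x}(y)|\,\mathrm d\boldsymbol x.$$

Here $\tilde F$ ranges over stochastically ordered families and $F$ over ridge mixtures of order $m$. This criterion is favorable to the model, because it averages over $\boldsymbol x$ and lets the mixture be tuned to a single threshold. The choice $\mu\equiv y$ shows that $\mathcal E_{k,m}\leqslant1/2$. Write

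$$\epsilon_{k,m}=\frac{m^5(\log k)^2}{\sqrt k}.$$

THEOREM 2.1 (Worst-case error) There is an absolute constant $C$ such that, for all $k\geqslant3$ and $m\geqslant1$,

$$\frac12-C\epsilon_{k,m}\leqslant\mathcal E_{k,m}\leqslant\frac12-\frac1{1500\sqrt k}.$$

The lower bound holds for the normal regression $Y=f(\boldsymbol x)+k^{-1/2}Z$, with $f$ as in Section 2.2 and $y$ the median of $f(\boldsymbol X)$. The upper bound needs only three components, two with constant means and one with a mean linear in $\sum_i x_i$.

*Proof.* See Section B of the supplementary material. □

For fixed $m$, the gain over a constant is therefore $k^{-1/2+o(1)}$. In the worst case, the entire nonparametric model improves on the gain of the three-component model by a factor of at most $O\{(\log k)^2\}$. Moreover, $\mathcal E_{k,m}\to1/2$ whenever $m\leqslant k^\alpha$ with $\alpha<1/10$, so adding low-order monotone interactions does not remove the problem.

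### 2.2 *A regression function independent of ridge sums*

Set

$$D=30m^2,\qquad w=\lceil4(D+1)\log k\rceil\leqslant125m^2\log k.$$

If $k<2w^2$, our lower bounds are trivial and we put $f(\boldsymbol x)=x_1$. Otherwise, let $q$ be the largest prime not exceeding $k/w$. Bertrand's postulate gives $q>k/(2w)\geqslant w$.

Index $wq$ of the predictors by pairs $(j,a)$, with $1\leqslant j\leqslant w$ and $a$ in the field $\mathbb F_q$. Each of the $q^D$ polynomials $p$ over $\mathbb F_q$ of degree less than $D$ selects a set of predictors

$$S_p=\{(j,p(j)):1\leqslant j\leqslant w\}.$$

Define

$$f(\boldsymbol x)=\max_p\ \min_{i\in S_p}x_i.\tag{2.3}$$

This function is monotone and 1-Lipschitz in the maximum norm. Since $f(\boldsymbol X)$ equals one of the coordinates of $\boldsymbol X$, its distribution function $H$ is continuous.

The event $f(\boldsymbol x)>c$ occurs when all exposures in at least one set $S_p$ exceed $c$, so it has the form of a sufficient-component cause model (Rothman, 1976). The set system is the one used by Andreev (1985) for monotone circuits. Disjunctions of polynomially many conjunctions of logarithmic width also underlie the learning lower bound of Blum *and others* (1998).

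THEOREM 2.2 (Asymptotic independence) There is an absolute constant $C_0$ such that, for all $k\geqslant3$, $m\geqslant1$, $g\in\mathcal G_m$, $c\in(0,1)$ and $\tau\in\mathbb R$,

$$0\leqslant\mathrm{Cov}\left[1\{f(\boldsymbol X)>c\},\,1\{g(\boldsymbol X)>\tau\}\right]\leqslant C_0\left\{1+\log\frac1{H(c)}\right\}\epsilon_{k,m}.$$

*Proof.* See Section A of the supplementary material. □

The covariance is also at most $H(c)$. Using that bound when $H(c)\leqslant1/k$ shows that the joint distribution function of $f(\boldsymbol X)$ and $g(\boldsymbol X)$ is within $O(\epsilon_{k,m}\log k)$ of the product of its marginals. This holds uniformly over both arguments and over $g\in\mathcal G_m$, even though $g$ may be chosen with full knowledge of $f$.

### 2.3 *An inequality for ridge sums*

Apart from monotonicity, the proof of Theorem 2.2 uses only the following property of $\mathcal G_m$. It is linear in $g$, which is why the number of terms in (2.1) plays no role.

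LEMMA 2.3 (Redistribution) Let $r=m(m+1)$, let $\boldsymbol v_1,\ldots,\boldsymbol v_r$ be nonnegative vectors with sum $\boldsymbol v$, and let $B_0,\ldots,B_m$ be disjoint, possibly empty, sets of coordinates. Form $\boldsymbol z_l$ from $\boldsymbol v$ by halving the coordinates in $B_l$ and doubling those in $\bigcup_{l'\neq l}B_{l'}$. If all the points below lie in $\mathcal X$, then every $g\in\mathcal G_m$ satisfies

$$\frac1r\sum_{j=1}^r g(\boldsymbol x+\boldsymbol v_j)\leqslant\frac1{m+1}\sum_{l=0}^m g(\boldsymbol x+\boldsymbol z_l).$$

*Proof.* It suffices to treat $g(\boldsymbol x)=\varphi(A\boldsymbol x)$. Let $\boldsymbol a'$ be a row of $A$. At most one $j$ has $\boldsymbol a'\boldsymbol v_j>\boldsymbol a'\boldsymbol v/2$. Since $A$ has $m$ rows, there is a set $\mathcal J$ of exactly $m$ indices such that

$$A\boldsymbol v_j\leqslant A\boldsymbol v/2\leqslant A\boldsymbol z_l\qquad\text{for all }j\notin\mathcal J\text{ and all }l.$$

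Next, put $b_l=\sum_{i\in B_l}a_iv_i$, where $v_i$ is the $i$th coordinate of $\boldsymbol v$. The difference

$$\boldsymbol a'(\boldsymbol z_l-\boldsymbol v)=\sum_{l'\neq l}b_{l'}-b_l/2$$

can be negative only if $b_l$ is the unique largest of $b_0,\ldots,b_m$. Each row thus excludes at most one of the $m+1$ values of $l$. Hence some $l^*$ has $A\boldsymbol z_{l^*}\geqslant A\boldsymbol v\geqslant A\boldsymbol v_j$ for all $j$.

Assign the indices in $\mathcal J$ to $l^*$. Divide the other $m^2$ indices equally among the other $m$ values of $l$. Then $g(\boldsymbol x+\boldsymbol v_j)\leqslant g(\boldsymbol x+\boldsymbol z_l)$ whenever $j$ is assigned to $l$, and summing proves the claim. □

The lemma is used as follows. To be correlated with $\{f>c\}$, a level set of $g$ must often be entered when all coordinates in one set $S_p$ are raised above $c$. By the lemma, it is then also entered when several such increments are applied together, with a few coordinates halved and a few doubled. Random increments of this second kind barely change the distribution of $\boldsymbol X$, so they can rarely move a point into a monotone set.

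## 3. APPLICATION TO TWO EXPOSURES

The data analysis of Bornkamp *and others* (2010) involves two exposures, a case on which the results above are silent. Here the answer depends on whether one wants a single exceedance probability or the whole conditional distribution. Write $d_{\mathrm{TV}}$ for total variation distance, with values in $[0,1]$.

THEOREM 3.1 (Two exposures) Let $\nu$ be a probability distribution on $[0,1]^2$ with a Lebesgue density.

(i) For every stochastically ordered family $\tilde F$ and every $y$, the infimum of $\int|F_{\boldsymbol x}(y)-\tilde F_{\boldsymbol x}(y)|\,\nu(\mathrm d\boldsymbol x)$ over ridge mixtures of order 1 is zero.

(ii) For every $\alpha>0$, there are a smooth monotone function $f_0$ and a $\sigma_0>0$ such that every ridge mixture of order 1 satisfies

$$\int d_{\mathrm{TV}}\left[F_{\boldsymbol x},\,N\{f_0(\boldsymbol x),\sigma_0^2\}\right]\nu(\mathrm d\boldsymbol x)\geqslant1-\alpha.$$

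*Proof.* See Section C of the supplementary material. □

Part (i) is elementary and is essentially contained in the two-input construction of Daniels and Velikova (2010). Part (ii) repeats, at many scales, a four-point obstruction of the type used by those authors and by Mikulincer and Reichman (2022). For data from the regression in (ii), the bound applies to every posterior draw and to the posterior predictive distribution, whatever the sample size and hyperparameters.

## 4. CONCLUSIONS

The approximation property of normal mixtures with arbitrary monotone means does not extend to plcmr means. With two predictors, the conditional distribution can be missed almost entirely. With many independent uniform predictors, even one exceedance probability can be missed almost as badly as by a constant, and we have identified the exponent of the remaining gain. Approximating every stochastically ordered family requires richer component means, such as the nested maxima and minima of Sill (1998).

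These are worst-case results, and the examples have small residual variance. The constants in Section 2 are large, so those bounds are asymptotic in nature. None of the results implies a poor fit to a particular data set.

We have not determined the logarithmic factor in $1/2-\mathcal E_{k,1}$. The related problem of weakly learning monotone Boolean functions has the exact order $k^{-1/2}\log k$ (Blum *and others*, 1998; O'Donnell and Wimmer, 2013), which lies between our bounds. We also do not claim that the range $m\leqslant k^\alpha$, $\alpha<1/10$, is the largest possible.

## SUPPLEMENTARY MATERIAL

### A. *Proof of Theorem 2.2*

We use two standard inequalities.

*Harris's inequality* (Harris, 1960; Esary *and others*, 1967). Bounded monotone functions of independent real random variables have nonnegative covariance.

*Janson's inequality* (Janson *and others*, 2000, Theorem 2.18). Select the elements of a finite set independently, and let $N$ count the members of a given family of subsets that are entirely selected. Then $\Pr(N=0)\leqslant\exp\{-(EN)^2/\bar\Delta\}$. Here $\bar\Delta$ sums the probability that both subsets are entirely selected over all ordered pairs of intersecting members, including identical pairs.

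Harris's inequality gives the lower bound in the theorem. If $k<2w^2$, then $\epsilon_{k,m}\geqslant1/177$ and the upper bound is trivial. Assume $k\geqslant2w^2$, and put $\delta=(w/q)^{1/2}<1$. Then

$$k^{-1/2}\leqslant q^{-1/2}\leqslant\delta\leqslant177m^2k^{-1/2}\log k.\tag{A.1}$$

A *random set* will mean $S_p$ with $p$ uniformly distributed. For independent random sets $S,S'$ and any $a\geqslant0$,

$$\Pr(S\cap S'\neq\emptyset)\leqslant\delta^2,\qquad E(1+a)^{|S\cap S'|}\leqslant e^{a\delta^2}+(1+a)^wq^{-D}.\tag{A.2}$$

Indeed, by polynomial interpolation, $p$ and $p'$ agree on a given $J\subseteq\{1,\ldots,w\}$ with probability $q^{-\min(|J|,D)}$. The first inequality follows by a union bound. For the second, expand

$$(1+a)^{|S\cap S'|}=\sum_Ja^{|J|}\,1\{p=p'\text{ on }J\},$$

and bound each probability by $q^{-|J|}+q^{-D}$.

**Step 1: Extreme thresholds.** Fix $c$, $g$ and $\tau$, and write

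$$I=1\{f>c\},\qquad G=1\{g>\tau\},\qquad u=H(c).$$

Let $N(\boldsymbol x)$ count the polynomials $p$ with $\min_{i\in S_p}x_i>c$. Then $I=1\{N\geqslant1\}$, and $\lambda=EN(\boldsymbol X)=q^D(1-c)^w$.

If $\lambda<1/q$, then $\mathrm{Cov}(I,G)\leqslant EI\leqslant\lambda\leqslant\delta^2$. Suppose that $\lambda\geqslant1/q$. Then

$$cw\leqslant-w\log(1-c)\leqslant(D+1)\log q,$$

so $c\leqslant1/4$. Write $\psi(s)=s/(1-s)$, and note that $\psi(c)\leqslant1/3$. By (A.2),

$$\bar\Delta=\lambda^2E\left[\{1+\psi(c)\}^{|S\cap S'|}\,1\{S\cap S'\neq\emptyset\}\right]\leqslant\lambda^2\left(e^{\delta^2/3}-1+\lambda^{-1}+\delta^2\right)\leqslant\lambda+2\lambda^2\delta^2.$$

Janson's inequality gives $u\leqslant\exp\{-\lambda/(1+2\lambda\delta^2)\}$. If $\lambda>\delta^{-2}$, it follows that

$$\mathrm{Cov}(I,G)\leqslant u\leqslant\exp\{-1/(3\delta^2)\}\leqslant3\delta^2.$$

In the remaining case, which we assume for the rest of the proof,

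$$1/q\leqslant\lambda\leqslant q,\qquad c\leqslant1/4,\qquad\lambda\leqslant3\log(1/u).\tag{A.3}$$

**Step 2: Reduction to one increment.** Let $\boldsymbol x^S$ be obtained from $\boldsymbol x$ by replacing $x_i$ with $x_i+c(1-x_i)$ for $i\in S$. Call $S$ *decisive* for $\boldsymbol x$ if $G(\boldsymbol x)=0$ and $G(\boldsymbol x^S)=1$. Let $\pi(\boldsymbol x)$ be the probability that a random set is decisive for $\boldsymbol x$.

For fixed $S$, the vector $\boldsymbol X^S$ has the distribution of $\boldsymbol X$ given $\min_{i\in S}X_i>c$. Also, $N-I=(N-1)_+$ is monotone. Harris's inequality and the monotonicity of $G$ give

$$\mathrm{Cov}(I,G)\leqslant\mathrm{Cov}(N,G)=(1-c)^w\sum_pE\{G(\boldsymbol X^{S_p})-G(\boldsymbol X)\}=\lambda E\pi(\boldsymbol X).\tag{A.4}$$

**Step 3: An increment that nearly preserves uniformity.** Put $\eta=1/(4m^2)$. Draw a random set $S$. Independently give each $i\in S$ one of the labels $0,\ldots,m$, each with probability $\eta$, or no label with the remaining probability. The *move of type $l$* replaces $x_i$ with $x_i+\theta_i(1-x_i)$ for $i\in S$, where

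$$\theta_i=\begin{cases}c/2&\text{if }i\text{ has label }l,\\ 2c&\text{if }i\text{ has another label},\\ c&\text{if }i\text{ has no label}.\end{cases}$$

All types define the same Markov kernel on $\mathcal X$. We claim that one move changes the uniform distribution by at most $\delta$ in total variation.

Given $S$, the coordinates after the move are independent, and those in $S$ have density $\rho(s)=E[1\{s\geqslant\theta\}/(1-\theta)]$ on $[0,1]$. For independent copies $\theta,\theta'$ of $\theta_i$,

$$\chi:=\int_0^1\rho^2-1=E\,\psi\{\min(\theta,\theta')\}.$$

The minimum equals $c/2$ with probability $2\eta-\eta^2\geqslant7\eta/4$. It equals $2c$ with probability $m^2\eta^2=\eta/4$. Since $c\leqslant1/4$, we have $\psi(c/2)\leqslant\psi(c)/2$ and $\psi(2c)\leqslant3\psi(c)$. Therefore

$$\chi\leqslant\psi(c)\left(1-\frac{7\eta}8+\frac\eta2\right),\qquad(1+\chi)(1-c)\leqslant1-\frac{3\eta c}8.$$

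From $\lambda\leqslant q$ and $-\log(1-c)\leqslant4c/3$, we obtain $cw\geqslant\tfrac34(D-1)\log q$. Since $D-1\geqslant29m^2$, this gives $3\eta cw/8\geqslant(261/128)\log q\geqslant2\log q$. Thus

$$(1+\chi)^wq^{-D}=\lambda^{-1}\{(1+\chi)(1-c)\}^w\leqslant\lambda^{-1}q^{-2}\leqslant\delta^2.$$

The density after one move is $\Lambda(\boldsymbol x)=E_S\prod_{i\in S}\rho(x_i)$. We bound its second moment as in the testing of planted sets (see Addario-Berry *and others*, 2010). By (A.2) and $\chi\leqslant1/3$,

$$\int(\Lambda-1)^2=E(1+\chi)^{|S\cap S'|}-1\leqslant e^{\delta^2/3}-1+\delta^2\leqslant2\delta^2.$$

The Cauchy–Schwarz inequality proves the claim.

Now draw $t$ labeled random sets, independently of one another and of $\boldsymbol X$. For each $l$, let $\boldsymbol X^{(l)}$ result from applying the corresponding $t$ moves of type $l$ to $\boldsymbol X$ in succession. A Markov kernel cannot increase total variation distance, so the triangle inequality puts the law of $\boldsymbol X^{(l)}$ within $t\delta$ of uniform. Since $\boldsymbol X^{(l)}\geqslant\boldsymbol X$ and $G$ is monotone,

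$$\Pr\{G(\boldsymbol X)=0,\ G(\boldsymbol X^{(l)})=1\}=EG(\boldsymbol X^{(l)})-EG(\boldsymbol X)\leqslant t\delta.\tag{A.5}$$

**Step 4: Few sets are decisive.** Let $r=m(m+1)$. Suppose that the $t$ sets are pairwise disjoint and that at least $r$ of them are decisive for $\boldsymbol X$. Call $r$ such sets $S^1,\ldots,S^r$.

Apply Lemma 2.3 with $\boldsymbol v_j=\boldsymbol X^{S^j}-\boldsymbol X$, taking $B_l$ to be the coordinates of these $r$ sets that have label $l$. By disjointness, $\boldsymbol X+\boldsymbol z_l$ agrees with $\boldsymbol X^{(l)}$ on these sets and with $\boldsymbol X$ elsewhere. Hence it lies in $\mathcal X$ and is at most $\boldsymbol X^{(l)}$. Every $g(\boldsymbol X+\boldsymbol v_j)$ exceeds $\tau$, so the lemma yields an $l$ with $G(\boldsymbol X^{(l)})=1$. We also have $G(\boldsymbol X)=0$.

Given $\boldsymbol X$ with $\pi(\boldsymbol X)\geqslant4r/t$, the number of decisive sets is binomial with mean at least $4r$. By Chebyshev's inequality, it is less than $r$ with probability at most $1/r\leqslant1/2$. By (A.2), the $t$ sets fail to be pairwise disjoint with probability at most $t^2\delta^2/2$. Summing (A.5) over $l$ therefore gives

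$$\tfrac12\Pr\{\pi(\boldsymbol X)\geqslant4r/t\}\leqslant\tfrac12t^2\delta^2+(m+1)t\delta.$$

It follows that $\Pr\{\pi(\boldsymbol X)\geqslant4r/t\}\leqslant5mt\delta$ when $t\delta\leqslant1$, and the same bound is trivial when $t\delta>1$.

For $s\in(0,1]$, take $t=\lceil4r/s\rceil\leqslant10m^2/s$ to obtain $\Pr\{\pi(\boldsymbol X)\geqslant s\}\leqslant50m^3\delta/s$. Integrating and using (A.1),

$$E\pi(\boldsymbol X)\leqslant\delta+50m^3\delta\log(1/\delta)\leqslant26m^3\delta\log k.$$

Together with (A.3), (A.4) and the extreme cases in Step 1, this shows that in all cases

$$\mathrm{Cov}(I,G)\leqslant3\delta^2+78m^3\delta\,(\log k)\log(1/u).$$

By (A.1), the theorem holds with $C_0=14\,000$. □

### B. *Proof of Theorem 2.1*

If $I$ is an indicator, $0\leqslant R\leqslant1$, and either $EI=1/2$ or $ER=1/2$, then

$$E|I-R|=EI+ER-2E(IR)=\tfrac12-2\,\mathrm{Cov}(I,R).\tag{B.1}$$

**Lower bound.** By enlarging $C$, we may assume that $\epsilon_{k,m}$ is small enough to ensure $k\geqslant2w^2$ and $3\delta^2<1/2$. Choose $c$ with $H(c)=1/2$, and put $I=1\{f>c\}$.

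For a ridge mixture, $R(\boldsymbol x)=1-F_{\boldsymbol x}(c)$ is an average of indicators $1\{\gamma(\boldsymbol x)>c\}$ with $\gamma\in\mathcal G_m$, by (2.2). Theorem 2.2 and (B.1) give

$$E|I-R|\geqslant\tfrac12-2C_0(1+\log2)\epsilon_{k,m}.$$

It remains to compare $I$ with the true exceedance probability $\tilde R=\Phi\{\sqrt k(f-c)\}$. We have $\lambda\geqslant EI=1/2\geqslant1/q$ and $u=1/2>3\delta^2$, so Step 1 shows that (A.3) holds.

The minimum of $w$ independent uniform variables has density $w(1-s)^{w-1}$ on $[0,1]$. For $h\leqslant1/w$, this is at most $\tfrac43e^{4/3}w(1-c)^w$ when $|s-c|\leqslant h$. A union bound over $p$ gives

$$\Pr\{|f(\boldsymbol X)-c|\leqslant h\}\leqslant\tfrac83e^{4/3}\lambda wh\leqslant22wh.$$

The final bound also holds trivially for $h>1/w$. Consequently,

$$E|\tilde R-I|\leqslant\Pr\{|f(\boldsymbol X)-c|\leqslant|Z|/\sqrt k\}\leqslant22w/\sqrt k\leqslant2750\,\epsilon_{k,m}.$$

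The triangle inequality proves the lower bound.

**Upper bound.** This part is a continuous counterpart of the result of Blum *and others* (1998) that a constant or the majority function weakly predicts every monotone Boolean function. Put

$$W_i=\sum_{j\leqslant i}(X_j-\tfrac12),\qquad\Psi=\Phi(W_k/\sqrt k),\qquad\kappa=\frac{11\,\Phi'(3)}{12\sqrt k}.$$

We first show that every monotone indicator $I$ is within mean absolute error $1/2-\kappa/6$ of one of $0$, $1$ and $\Psi$. If $EI\notin[1/4,3/4]$, a constant suffices. We may therefore assume that $\mathrm{Var}(I)\geqslant3/16$.

Let $I_i$ and $\Psi_i$ be the conditional expectations of $I$ and $\Psi$ given $X_1,\ldots,X_i$. Write $\mathrm{Cov}_i$ and $\mathrm{Var}_i$ for moments conditional on $X_1,\ldots,X_{i-1}$. Orthogonality of martingale differences gives

$$\mathrm{Cov}(I,\Psi)=\sum_{i=1}^kE\,\mathrm{Cov}_i(I_i,\Psi_i).$$

Each conditional covariance is nonnegative, because both arguments are monotone in $X_i$.

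Let $T$ be the first $i$ with $|W_i|>\sqrt k$, or $k$ if there is none. Kolmogorov's inequality gives $\Pr(T<k)\leqslant1/12$. On $\{T\geqslant i\}$ we have $|W_{i-1}|\leqslant\sqrt k$, while $|W_k-W_i|\leqslant\sqrt k$ has conditional probability at least $11/12$. Hence $\partial\Psi_i/\partial X_i\geqslant\kappa$ on this event, so that $\Psi_i-\kappa X_i$ is monotone in $X_i$.

For uniform $U$ and monotone $h:[0,1]\to[0,1]$, we have $\mathrm{Var}\{h(U)\}\leqslant2\,\mathrm{Cov}\{h(U),U\}$. This is an equality for $h(U)=1\{U>s\}$. The general case follows by averaging such indicators, since variance is convex and covariance is linear. Thus, on $\{T\geqslant i\}$,

$$\mathrm{Cov}_i(I_i,\Psi_i)\geqslant\kappa\,\mathrm{Cov}_i(I_i,X_i)\geqslant\tfrac\kappa2\mathrm{Var}_i(I_i).$$

Summing yields $\mathrm{Cov}(I,\Psi)\geqslant(\kappa/2)\mathrm{Var}(I_T)$. Moreover,

$$\mathrm{Var}(I_T)=\mathrm{Var}(I)-E\{I_T(1-I_T)\}\geqslant\tfrac3{16}-\tfrac14\Pr(T<k)\geqslant\tfrac16.$$

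Since $E\Psi=1/2$, (B.1) gives $E|I-\Psi|\leqslant1/2-\kappa/6$.

For a general monotone $\tilde R(\boldsymbol x)=1-\tilde F_{\boldsymbol x}(y)$, write $\tilde R=\int_0^11\{\tilde R>s\}\,\mathrm ds$. Replace each indicator by $0$, $1$ or $\Psi$, according to its mean as above. The result is a convex combination of these three functions with error at most $1/2-\kappa/6$.

This combination is the uniform limit, as $n\to\infty$, of the exceedance probabilities of normal mixtures with unit variances and means

$$y-n,\qquad y+n,\qquad y+k^{-1/2}\sum_i(x_i-\tfrac12).$$

Finally, $\kappa/6\geqslant1/(1500\sqrt k)$. □

### C. *Proof of Theorem 3.1*

**(i)** A monotone function with values in $[0,1]$ is a uniform limit of finite averages of monotone indicators. It therefore suffices to approximate one such indicator $I$.

Put $b(x_1)=\inf\{x_2:I(x_1,x_2)=1\}$, with $\inf\emptyset=1$. The function $b$ is nonincreasing, so $g(\boldsymbol x)=x_2-b(x_1)$ belongs to $\mathcal G_1$. Off the graph of $b$, which is a null set, $\Phi(g/\sigma)\to I$ as $\sigma\to0$. Take the component mean $y+g$ and apply dominated convergence.

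**(ii)** Expand $x_1$ and $x_2$ in binary, using terminating expansions where possible, except that $1=0.111\ldots$. Let $d_n(\boldsymbol x)$ be $0$, $1$ or $9$ according as none, one or both of the $n$th digits equal 1. Define

$$f_*(\boldsymbol x)=\sum_{n\geqslant1}d_n(\boldsymbol x)10^{-n}.$$

This function is monotone. Indeed, let $\boldsymbol x\leqslant\boldsymbol x'$ be distinct, and let $n$ be the first position at which their digit pairs differ. Then $d_n(\boldsymbol x')\geqslant d_n(\boldsymbol x)+1$, and the later digits contribute at most $10^{-n}$.

Divide $[0,1)^2$ into 64 equal half-open squares. Take any points $\boldsymbol a,\boldsymbol b,\boldsymbol u,\boldsymbol v$ in the squares with lower left corners

$$(0,0),\qquad(\tfrac48,\tfrac48),\qquad(\tfrac38,\tfrac78),\qquad(\tfrac78,\tfrac38),$$

respectively. Then $\boldsymbol a\leqslant\boldsymbol u$, $\boldsymbol a\leqslant\boldsymbol v$ and $\boldsymbol b\leqslant(\boldsymbol u+\boldsymbol v)/2$. A nonnegative linear index at $\boldsymbol a$ is thus at most the smaller of its values at $\boldsymbol u$ and $\boldsymbol v$, and at $\boldsymbol b$ it is at most the larger. Hence

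$$g(\boldsymbol a)+g(\boldsymbol b)\leqslant g(\boldsymbol u)+g(\boldsymbol v)\qquad\text{for all }g\in\mathcal G_1.$$

On the other hand, $f_*(\boldsymbol a)\geqslant0$, $f_*(\boldsymbol b)\geqslant0.9$, and $f_*(\boldsymbol u),f_*(\boldsymbol v)\leqslant0.2$. So $|g-f_*|\geqslant1/8$ at one of the four points.

On a half-open dyadic square of side $2^{-n}$, the function $f_*$ is a constant plus $10^{-n}$ times a rescaled copy of itself. The same argument therefore applies there, with discrepancy $10^{-n}/8$.

Fix $L\geqslant1$ and put $h=1000^{-L}$. For $n=0,3,\ldots,3(L-1)$, the set $\{|g-f_*|\leqslant h\}$ must miss at least one of the 64 subsquares of every dyadic square of side $2^{-n}$. By induction,

$$\operatorname{area}\{|g-f_*|\leqslant h\}\leqslant(63/64)^L\qquad\text{for all }g\in\mathcal G_1.$$

By absolute continuity, we can choose $L$ so that every set of at most this area has $\nu$-measure at most $\alpha/3$. By (2.2) and Fubini's theorem, every ridge mixture of order 1 then gives the interval $[f_*(\boldsymbol x)-h,f_*(\boldsymbol x)+h]$ an average probability of at most $\alpha/3$. For small enough $\sigma_0$, the distribution $N\{f_*(\boldsymbol x),\sigma_0^2\}$ gives this interval probability at least $1-\alpha/3$. The integrated total variation distance is therefore at least $1-2\alpha/3$.

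Finally, extend $f_*$ to $\mathbb R^2$ by projecting each coordinate onto $[0,1]$, and convolve with a smooth, compactly supported probability density. The resulting functions are smooth and monotone, and they converge to $f_*$ in $L^1(\nu)$ as the bandwidth tends to zero. Choose one, $f_0$, with $\int|f_0-f_*|\,\mathrm d\nu\leqslant\alpha\sigma_0/3$. Since $d_{\mathrm{TV}}\{N(a,\sigma_0^2),N(b,\sigma_0^2)\}\leqslant|a-b|/\sigma_0$, the triangle inequality completes the proof. □
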